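# On pseudoconvex problems and linear cuts

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask what remains of the characterizations of Kuhn-Tucker (KT) and Fritz John (FJ) pseudoconvex problems when the data are not quasiconvex. Our answer uses cuts, that is, additional linear inequalities. A problem in $\mathbf R^n$ is KT pseudoconvex exactly when its KT points are global minimizers after any one cut. For continuous data, local minimizers are global after any $n$ cuts exactly when the problem is semistrictly quasiconvex up to holes in the convex hull of its solution set. All FJ pseudoconvex problems have this form, and so do KT pseudoconvex ones under the Guignard constraint qualification. For $k<n$ cuts we find the exact range of degrees in which the cohomology of the solution set must vanish. If the feasible set is convex and the sublevel sets are compact, the reduced Čech cohomology of degree $j$ vanishes when $k>jn/(j+1)$. If moreover the problem is unconstrained and infinitely differentiable, it vanishes when $k>j$. Both bounds are sharp.

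**Keywords** Generalized convexity · KT pseudoconvex problems · FJ pseudoconvex problems · Local and global minimizers · Two-piece property

**Mathematics Subject Classification (2020)** 90C26 · 26B25 · 52A30

## 1 Introduction

Crouzeix and Ferland [8] showed that, for a differentiable quasiconvex function on an open convex set, pseudoconvexity amounts to the global optimality of all stationary points. Ivanov [12] carried this result over to the problem

$$\text{Minimize}\quad f(x)\quad\text{subject to}\quad x\in X,\ \ g_i(x)\le 0,\ \ i=1,\dots,m, \tag{P}$$

where $X\subseteq\mathbf R^n$ is open and convex. For this purpose he introduced KT and FJ pseudoconvex problems of first and second order. His characterizations assume quasiconvex data, but his definitions do not. The feasible set of a strictly FJ pseudoconvex problem is convex [12, Theorems 2.5, 3.4], whereas that of a non-strict one may be disconnected [12, Example 2.2].

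We study how far such problems can be from quasiconvex ones. The starting point is elementary: the quasiconvexity assumption can be dropped if the optimality of stationary points is required to survive one additional linear inequality, or *cut* (Theorem 2.1). This suggests a graded question. *How nonconvex can a problem be if its local minimizers are global after any $k$ cuts?* We call such problems $k$-stable.

For $k\ge n$ we describe them completely (Theorem 2.2). They become semistrictly quasiconvex when the convex hull of the solution set is filled in. This description applies to all four classes of pseudoconvex problems, with a constraint qualification in the KT cases (Theorem 2.3).

For $k<n$ the restrictions are topological (Theorems 3.2 and 3.3). Let $1\le k\le n-1$ and $0\le j\le n-1$, and consider $k$-stable problems with compact sublevel sets.

- For unconstrained $C^\infty$ problems, the solution set can have nonzero reduced cohomology in degree $j$ if and only if $k\le j$.
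- For continuous problems with a convex feasible set, this is possible if and only if $k\le jn/(j+1)$. The examples are unconstrained and locally Lipschitz.

In $\mathbf R^{100}$, for instance, a smooth problem of this kind whose solution set has nonzero first cohomology cannot withstand two cuts. A locally Lipschitz one can withstand 50 cuts, but not 51. The smooth examples come from Theorem 3.1, which shows that second-order pseudoconvexity is the pointwise condition governing second-order KT points under cuts.

We now describe the closest earlier work. Martin [15] characterized the problems whose KT points are global minimizers, without cuts. For functions on a convex set, Martos [16] related semistrict quasiconvexity to the local-global property on all polyhedral subsets. Theorem 2.2 removes the convexity of the set and gives the exact number of inequalities needed. Borwein and O'Brien [4] and Lasserre [14] deduce convexity of a set from tangent conditions on all pairs of its points. Here only pairs ordered by $f$ are available.

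Thoma, Shen and He [20] proved that a $C^1$ function on $\mathbf R^n$ which increases at infinity, and whose stationary points are global minimizers, has connected sublevel sets. Our results concern the higher degrees. They pass through a $k$-fold version of Banchoff's two-piece property [2]. The index counts follow the idea of Andreotti and Frankel [1]. The loss caused by nonsmoothness is a real counterpart of the one found by Diederich and Fornæss [9] and Matsumoto [17] for $q$-convexity with corners in complex analysis.

Throughout, $f$ and $g_i$ are continuous on $X$. We write $S$ for the feasible set, $M$ for the possibly empty set of global minimizers, and $I(x)$ for the set of active indices. We put $S_t:=\{x\in S\mid f(x)\le t\}$. The contingent cone of a set $Z$ at $x$ is $T(Z,x)$. The symbol $\check H^j$ denotes *reduced* Čech cohomology and $H_j$ singular homology, both with integer coefficients.

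Section 2 treats pseudoconvex problems and $n$ cuts. Section 3 treats fewer cuts.

## 2 Pseudoconvex problems

### 2.1 Stationary points and one cut

We recall the notions from [12]. For locally Lipschitz data, $h^0(x;d)$ and $\partial h(x)$ are Clarke's derivative and generalized gradient. For Fréchet differentiable data they are to be read as $\nabla h(x)\cdot d$ and $\{\nabla h(x)\}$. A feasible $x$ is an *FJ point* if

$$0\in\lambda\,\partial f(x)+\sum_{i\in I(x)}\mu_i\,\partial g_i(x)$$

with non-negative multipliers, not all zero. It is a *KT point* if one can take $\lambda=1$. We put

$$h''(x;d):=\lim_{s\to+0}2s^{-2}\big(h(x+sd)-h(x)-s\nabla h(x)\cdot d\big).$$

**Definition 2.1** The following conditions are required for all $x,y\in S$ with $f(y)<f(x)$ and all $i\in I(x)$, where $d=y-x$.

(i) (P) is *KT pseudoconvex* if $f^0(x;d)<0$ and $g_i^0(x;d)\le0$. It is *FJ pseudoconvex* if the last inequality is also strict.

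(ii) A differentiable problem is *second-order KT pseudoconvex* if

$$\nabla f(x)\cdot d\le0,\quad\text{with } f''(x;d)<0\text{ in case of equality}, \tag{2.1}$$

and $\nabla g_i(x)\cdot d\le0$, with $g_i''(x;d)\le0$ in case of equality. It is *second-order FJ pseudoconvex* if the last inequality is also strict.

A function $f$ is *second-order pseudoconvex at $x$* if (2.1) holds for all $y\in X$ with $f(y)<f(x)$.

**Definition 2.2** A *cut* is an inequality $a\cdot x\le b$. We call (P) *$k$-stable* if, for each set $Q$ defined by at most $k$ cuts, every local minimizer of $f$ on $S\cap Q$ is a global minimizer on $S\cap Q$.

We shall use two simple facts. First, an affine subspace of codimension $c$ can be defined by $c+1$ cuts. Second, let $E$ be a linear subspace of dimension $n-k$ and let $d\notin E$. Then the *half-flat* $x+E+\mathbf R_+d$ is the intersection of a decreasing sequence of *wedges*

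$$x+E+\mathbf R_+d_1+\dots+\mathbf R_+d_k, \tag{2.2}$$

each defined by $k$ cuts. To see this, take $d_i=d+\varepsilon e_i$ with $\varepsilon\to+0$, where the $e_i$ are the vertices of a simplex centred at $0$ in a complement of $E+\mathbf Rd$.

**Theorem 2.1** *Let the data be locally Lipschitz or Fréchet differentiable. Then (P) is KT (FJ) pseudoconvex if and only if every KT (FJ) point is a global minimizer, both in (P) and in each problem obtained by adding one cut with $a\ne0$.*

*Proof* Suppose that (P) is pseudoconvex. Let $x$ be a stationary point of one of these problems, and let $y$ be feasible for it with $f(y)<f(x)$. In the FJ case the multipliers of $f$ and the $g_i$ are not all zero, since $a\neq0$. In both cases, multiplying the multiplier equation by $y-x$ gives $0<0$.

Conversely, let KT pseudoconvexity fail for a pair $x,y$. Then some $\xi\in\partial f(x)+\sum_{i\in I(x)}\mu_i\partial g_i(x)$ satisfies $\xi\cdot(y-x)\ge0$. Indeed, take $\mu=0$ if the condition on $f$ fails, and one large $\mu_i$ otherwise. If FJ pseudoconvexity fails, such a $\xi$ exists in $\partial f(x)$ or in some $\partial g_i(x)$, $i\in I(x)$.

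If $\xi=0$, then $x$ is stationary for (P). Otherwise $x$ is stationary after the cut $-\xi\cdot z\le-\xi\cdot x$, which $y$ satisfies. In neither case is $x$ a global minimizer. □

### 2.2 The structure of a pseudoconvex problem

The next lemma is a case of the invariance theorem of Bony [3] and Brezis [5].

**Lemma 2.1** *Let $Z$ be closed in $X$, $x\in Z$ and $y\in\mathbf R^n$. Suppose that $y-w\in\operatorname{cl\,conv}T(Z,w)$ for all $w\in Z$ near $x$. Then $x+s(y-x)\in Z$ for all small $s>0$.*

*Proof* For small $s$, the point $z=x+s(y-x)$ has a nearest point $w\in Z$, and $w$ is close to $x$. The vector $z-w$ is polar to $T(Z,w)$, so

$$(1-s)(z-w)\cdot(y-x)=(z-w)\cdot(y-w)-|z-w|^2\le0 .$$

Thus the continuous function $s\mapsto\operatorname{dist}^2(x+s(y-x),Z)$ has non-positive upper right Dini derivative. It therefore stays equal to zero. □

**Theorem 2.2** *For a problem with continuous data the following are equivalent.*

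(a) *If $x,y\in S$ and $f(y)<f(x)$, then $x+s(y-x)\in S$ and $f(x+s(y-x))<f(x)$ for all small $s>0$.*

(b) *We have*
$$\operatorname{conv}S=S\cup\operatorname{conv}M,\qquad S\cap\operatorname{conv}M=M,$$
*and the function $\hat f$, equal to $f$ on $S$ and to the optimal value on $\operatorname{conv}M$, is continuous and semistrictly quasiconvex on $\operatorname{conv}S$.*

(c) *For every convex set $Q$, each local minimizer of $f$ on $S\cap Q$ is global on $S\cap Q$.*

(d) *(P) is $n$-stable.*

*Proof* (b)⇒(a). The segment $[x,y]$ lies in $\operatorname{conv}S$, and $\hat f<f(x)$ on $(x,y)$. By continuity of $\hat f$, its points near $x$ are outside $\operatorname{conv}M$, hence in $S$.

The implications (a)⇒(c)⇒(d) are immediate.

(d)⇒(a). Let $w,y\in S$ and $f(y)<f(w)$. Consider the wedges (2.2) with apex $w$, $E=\{0\}$ and $d=y-w$. By (d), $w$ is not a local minimizer on the intersection of $S$ with any of them. Hence $y-w\in T(S_{f(w)},w)$.

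Now let $f(y)<f(x)$ and put $z(s)=x+s(y-x)$. Lemma 2.1 with $Z=S_{f(x)}$ gives $s_0>0$ such that $z(s)\in S$ and $f(y)<f(z(s))\le f(x)$ on $[0,s_0]$. The same argument applies at each $z(s)$, so $f(z(s))$ is non-increasing on this interval. If $f(z(s))=f(x)$ for some $s\in(0,s_0]$, then $z(s/2)$ is a non-global local minimizer on the feasible part of the line through $x$ and $y$. This contradicts (d), because a line is defined by $n$ cuts.

(a)⇒(b). *Step 1.* We claim that if $x\in S$, $t<f(x)$ and $y\in\operatorname{conv}S_t$, then for all small $\varepsilon>0$

$$x_\varepsilon:=\frac{x+\varepsilon y}{1+\varepsilon}\in S,\qquad f(x_\varepsilon)<f(x). \tag{2.3}$$

Choose a closed ball $B\subset X$ centred at $x$ with $f>t$ on $S\cap B$. Let $z\in S\cap B$ and $y'\in S_t$. By (a) and the closedness of $S\cap B$, the segment $[z,y']\cap B$ lies in $S$, and $f$ strictly decreases along it.

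Write $y=\sum_{i=1}^r\lambda_iy_i$ as a convex combination with $y_i\in S_t$ and $\lambda_i>0$. Put

$$z_l=\Big(x+\varepsilon\sum_{i\le l}\lambda_iy_i\Big)\Big/\Big(1+\varepsilon\sum_{i\le l}\lambda_i\Big),\qquad l=0,\dots,r .$$

For small $\varepsilon$ these points lie in $B$, and $z_l\in(z_{l-1},y_l)$. Since $z_0=x$ and $z_r=x_\varepsilon$, (2.3) follows.

Taking $y=x$ shows that $x\notin\operatorname{conv}S_t$. In fact

$$x\in S,\ f(x)>t\quad\Rightarrow\quad x\notin\operatorname{cl\,conv}S_t. \tag{2.4}$$

Otherwise, take $y$ in the relative interior of $\operatorname{conv}S_t$. For small $\varepsilon$ we get $x_\varepsilon\in S\cap\operatorname{conv}S_t$ and $f(x_\varepsilon)>t$, which has just been excluded.

*Step 2.* We prove that each $p\in\operatorname{conv}S\setminus S$ lies in $\operatorname{conv}M$. The argument adapts the lifting construction of Delaunay cells [10]. Choose a bounded open polytope $\Pi=\{x\mid a_l\cdot x<b_l\ \forall l\}$ with closure in $X$ such that $p\in C:=\operatorname{conv}(S\cap\Pi)$. The function $\varphi(x)=-\sum_l\log(b_l-a_l\cdot x)$ is strictly convex and bounded below on $\Pi$. It tends to $+\infty$ at the boundary.

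Suppose first that $p$ is in the relative interior of $C$. For $x\in C$, let $\bar\varphi(x)$ be the infimum of $\sum\lambda_i\varphi(u_i)$ over all convex combinations $x=\sum\lambda_iu_i$ with $u_i\in S\cap\Pi$. This infimum is attained. Indeed, $n+2$ points suffice by Carathéodory's theorem. Along a convergent minimizing sequence, points with positive limiting weight stay away from $\partial\Pi$, and the others can be discarded in the limit.

The convex function $\bar\varphi$ has an affine minorant $\ell$ with $\ell(p)=\bar\varphi(p)$. Thus $\psi:=\varphi-\ell$ is non-negative on $S\cap\Pi$, and $p$ is a convex combination of zeros of $\psi$ in $S\cap\Pi$. There are at least two such zeros, since $p\notin S$.

Let $u\ne v$ be any two of them. Strict convexity gives $\nabla\psi(u)\cdot(y-u)<0$ for all $y$ near $v$. For such $y$ and small $s>0$, the point $u+s(y-u)$ has $\psi<0$ and is therefore infeasible. By (a), $f(y)\ge f(u)$ for all $y\in S$ near $v$. Exchanging $u$ and $v$ gives $f(u)=f(v)$. So both points are local minimizers, and by (a) they are global. Hence $p\in\operatorname{conv}(M\cap\operatorname{cl}\Pi)$.

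A general $p$ is a limit of relative interior points of $C$. These are eventually outside $S$, because $S$ is closed in $X$. As $\operatorname{conv}(M\cap\operatorname{cl}\Pi)$ is compact, it contains $p$.

*Step 3.* Step 2 and (2.4) give the two equalities in (b). They also show that each nonempty set $\{\hat f\le t\}$ equals $\operatorname{conv}S_t$, so $\hat f$ is quasiconvex. Quasiconvexity and (2.3) give semistrict quasiconvexity. Finally, $S$ is closed in $\operatorname{conv}S$, and so is $\operatorname{conv}M$ by (2.4). The function $\hat f$ is continuous on each of these sets, hence on their union. □

The *Guignard constraint qualification* [11] holds at $x\in S$ if

$$\{d\mid g_i^0(x;d)\le0,\ i\in I(x)\}\subseteq\operatorname{cl\,conv}T(S,x).$$

**Theorem 2.3** *Suppose that one of the following holds:*

(i) *(P) is FJ pseudoconvex of first or second order;*

(ii) *(P) is KT pseudoconvex of first or second order, and the Guignard constraint qualification holds on $S\setminus M$.*

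*Then (P) has properties (a)–(d) of Theorem 2.2. In particular, $S$ is convex if and only if $M$ is convex.*

*Proof* Let $x,y\in S$ and $f(y)<f(x)$. In all cases $f(x+s(y-x))<f(x)$ for small $s>0$. Under (i) the same holds for the active constraints, so these points are feasible. Under (ii) we have $y-w\in\operatorname{cl\,conv}T(S,w)$ for all $w\in S$ near $x$, and feasibility follows from Lemma 2.1. Thus (a) holds. The last claim follows from the two equalities in (b). □

A strictly FJ pseudoconvex problem of either order has at most one solution, so Theorem 2.3 contains Theorems 2.5 and 3.4 of [12]. The next example shows that the holes can be arbitrary and that (ii) needs a constraint qualification.

**Example 2.1** Let $A$ be any closed subset of the closed unit ball $B$ which contains the unit sphere. Choose a smooth $h\ge0$ which is positive exactly on $B\setminus A$. Put $f(x)=\max(|x|^2-1,0)^3$ and $g=h-f$. Then $M=A$ and $S=A\cup(\mathbf R^n\setminus B)$. The objective is convex, and the constraint is inactive on $S\setminus M$. So (P) belongs to all four classes.

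On the other hand, every closed set is the zero set of a smooth $g\ge0$ whose derivatives all vanish there. With a linear objective, this gives a KT pseudoconvex problem of both orders whose feasible set is an arbitrary closed set.

## 3 Problems with fewer cuts

### 3.1 Second-order KT points

In this subsection $S=X$ and $f\in C^2(X)$. After cuts are added, a direction $d$ is *critical* at $x$ if $\nabla f(x)\cdot d\le0$ and $a\cdot d\le0$ for the active cuts. A second-order KT point in the sense of [12] is then a KT point with $f''(x;d)\ge0$ for all critical $d$. Since the constraints are linear, every local minimizer is such a point.

Let $\operatorname{ind}(x)$ be the number of negative eigenvalues of the form $f''(x;\cdot)$ on the subspace $\{d\mid\nabla f(x)\cdot d=0\}$.

**Theorem 3.1** *Let $S=X$, $f\in C^2(X)$ and $1\le k\le n$. Every second-order KT point of every problem with at most $k$ cuts is a global minimizer of that problem if and only if $f$ is second-order pseudoconvex at each $x$ with $\operatorname{ind}(x)<k$.*

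*Proof* Assume the second condition, and let $x$ be a second-order KT point for cuts with normals $a_1,\dots,a_k$, some possibly zero. If $\nabla f(x)\ne0$, the common kernel of the $a_i$ consists of critical directions. It has codimension at most $k-1$ in $\nabla f(x)^\perp$. If $\nabla f(x)=0$, then for each $d$ in the common kernel of $a_1,\dots,a_{k-1}$, one of $\pm d$ is critical. In both cases $\operatorname{ind}(x)<k$. By (2.1), a better feasible point $y$ would give a critical direction $y-x$ violating the first- or the second-order condition.

Conversely, let $\operatorname{ind}(x)<k$ and $f(y)<f(x)$, and suppose that (2.1) fails for $d=y-x$.

If $\nabla f(x)\neq0$, move $y$ slightly so that $\nabla f(x)\cdot d>0$. Choose a subspace $E\subseteq\nabla f(x)^\perp$ of dimension $n-k$ on which $f''(x;\cdot)\ge0$. Take a wedge (2.2) with $\nabla f(x)\cdot d_i>0$ for all $i$. It contains $y$, and $x$ is a KT point on it with critical cone $E$. So $x$ is a non-global second-order KT point.

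If $\nabla f(x)=0$, then $f''(x;d)\ge0$. Extend $\mathbf Rd$ to a maximal subspace $F$ on which this form is non-negative. Every such subspace has codimension $\operatorname{ind}(x)\le k-1$. Thus $x+F$ is defined by at most $k$ cuts, and $x$ is a non-global second-order KT point on it. □

**Example 3.1** Let $1\le k\le j\le n-1$. Write $x=(u,v)\in\mathbf R^{j+1}\times\mathbf R^{n-j-1}$ and put

$$f(x)=(|u|^2-1)^2+|v|^2 .$$

Where $|u|\ge1$, the function agrees to first order with its convex minorant $\max(|u|^2-1,0)^2+|v|^2$, so it is pseudoconvex at such points. Where $|u|<1$, the directions $(e,0)$ with $e\perp u$ show that $\operatorname{ind}(x)\ge j$. By Theorem 3.1 the problem is $k$-stable. Its solution set is a $j$-dimensional sphere.

The case $k=j=n-1$ shows that the number $n$ in Theorem 2.2(d) cannot be lowered.

### 3.2 Solution sets of smooth problems

**Definition 3.1** A compact set $K\subset\mathbf R^n$ has *property $(C_k)$* if $K\cap Q$ is connected or empty for every $Q$ defined by at most $k$ cuts.

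For $k=1$ this is the two-piece property [2].

**Lemma 3.1** *Let $S$ be convex, let all $S_t$ be compact, and let (P) be $k$-stable, $k\ge1$. Then each $S_t$ has property $(C_k)$.*

*Proof* Write $Q=Q'\cap\{a_1\cdot x\le b\}$, where $Q'$ is defined by at most $k-1$ cuts. Suppose that $S_t\cap Q$ is covered by disjoint open sets $U_1,U_2$, both of which meet it. By compactness there is $\eta>0$ such that $K':=S_{t+\eta}\cap Q'$ satisfies

$$K'\cap\{a_1\cdot x\le b+\eta\}\subset U_1\cup U_2 .$$

Almost every linear function has a unique minimizer on $K'$. Choose such a function $a\cdot x$, with minimizer $z$, so that $|(a-a_1)\cdot x|<\eta/2$ on $K'$. The set $K'\cap\{a\cdot x\le b+\eta/2\}$ contains $z$ and $S_t\cap Q$. It splits into nonempty compact parts $K_1\subset U_1$ and $K_2\subset U_2$, say with $z\in K_1$. Put $\beta=\min_{K_2}a\cdot x$. Then $a\cdot z<\beta<b+\eta/2$.

Let $w\in K_2$ and $a\cdot w=\beta$. All points of $K'$ near $w$ belong to $K_2$. If $f(w)<t+\eta$, then $w$ is a local minimizer of $a\cdot x$ on the convex set $S\cap Q'$. It is then a global one, contradicting $a\cdot z<\beta$. Hence $f(w)=t+\eta$ for every such $w$.

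It follows that $w$ is a local minimizer of $f$ on $S\cap Q'\cap\{a\cdot x\le\beta\}$. By stability, $f\ge t+\eta$ on this set. Therefore $z$ is a local minimizer on $S\cap Q'$ with value $t+\eta$. It is not global, since $S_t\cap Q\neq\emptyset$. This contradicts stability. □

**Lemma 3.2** *Let $K$ have property $(C_k)$, $1\le k\le n$.*

(a) *Its intersection with any half-flat $x+E+\mathbf R_+d$, where $\dim E=n-k$, is connected or empty.*

(b) *Its intersection with any supporting hyperplane has property $(C_k)$.*

*Proof* A decreasing intersection of compact connected sets is connected. For (a), apply this to the wedges (2.2). For (b), write the hyperplane as $\{\ell=0\}$, with $\ell$ affine and $\ell\ge0$ on $K$. Replace each cut $a_i\cdot x\le b_i$ by $a_i\cdot x+\nu\ell(x)\le b_i$ and let $\nu\to\infty$. □

We need the following form of Morse theory; see [13].

**Lemma 3.3** *Let the compact set $N\subset\mathbf R^n$ be given near each of its points by finitely many $C^\infty$ inequalities with linearly independent active gradients. Let $h\in C^\infty(\mathbf R^n)$. For almost every $a$, all KT points of $h(x)+a\cdot x$ on $N$ are nondegenerate: the active multipliers are positive, and the Hessian of the Lagrangian is nonsingular on the tangent space of the active constraints. In that case $N$ has the homotopy type of a finite CW complex with one cell for each KT point. The dimension of the cell is the number of negative eigenvalues of this restricted Hessian.*

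**Theorem 3.2** *Let $S=X$ and $f\in C^\infty(X)$, let all $S_t$ be compact, and let (P) be $k$-stable, $1\le k\le n$. Then $\check H^j(S_t)=0$ for every nonempty $S_t$, in particular for $M$, and every $j<k$. If $t$ is a regular value, then $S_t$ is $(k-1)$-connected.*

*Proof* Let $t$ be regular. Choose a nonzero linear function which has nondegenerate KT points and a unique minimizer $y$ on $S_t$. Any other KT point $x$ satisfies $f(x)=t$ and $\nabla f(x)\cdot(y-x)>0$. It contributes a cell of dimension $\operatorname{ind}(x)$.

Suppose that $\operatorname{ind}(x)<k$. Then $f''(x;\cdot)$ is positive definite on a subspace $E\subseteq\nabla f(x)^\perp$ of dimension $n-k$. By Taylor's formula, $f(x+e+s(y-x))>t$ for all small nonzero $(e,s)\in E\times\mathbf R_+$. Thus $x$ is isolated in the intersection of $S_t$ with a half-flat containing $y$. This contradicts Lemmas 3.1 and 3.2(a).

So the complex of Lemma 3.3 has one $0$-cell, and its other cells have dimension at least $k$. For arbitrary $t$, Sard's theorem gives regular values decreasing to $t$. The claim follows from the continuity of Čech cohomology. □

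Example 3.1 shows that the conclusion can fail in each degree $j$ with $k\le j\le n-1$.

### 3.3 Solution sets of continuous problems

We write $\lambda_1\le\dots\le\lambda_n$ for the eigenvalues of a symmetric matrix. A function $\varphi$ *touches $u$ from above* at $x$ if $\varphi(x)=u(x)$ and $\varphi\ge u$ near $x$. Touching from below is defined similarly.

The first step of the next proof follows an idea of Bungart [6]; a real version of his approximation theorem is stated in [18, Theorem 3.11]. We prove the form that we need.

**Lemma 3.4** *Let $\Omega\subseteq\mathbf R^n$ be open, let $1\le q\le n$, and let $u:\Omega\to\mathbf R$ be continuous with compact sublevel sets. Suppose that $\lambda_q(\nabla^2\varphi(x))\ge0$ whenever a $C^2$ function $\varphi$ touches $u$ from above at $x$. Then $H_i(\Omega)=0$ for $i>n-n/q$.*

*Proof* Fix an $i$-cycle, and choose $c$ so that $\{u\le c\}$ contains its support. Put $L=\{u\le c+4\}$ and $v_0=u-4(c+4-u)$.

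*Step 1: approximation.* A *patch* is a closed ball $B\subset L$ together with a polynomial $p$ of degree at most two such that $\lambda_q(\nabla^2p)\ge0$. A finite family of patches $(B_\alpha,p_\alpha)$ defines

$$v(x)=\max\big(\{v_0(x)\}\cup\{p_\alpha(x)\mid x\in B_\alpha\}\big),\qquad x\in L .$$

Call $v$ *admissible* if $v\le u$ on $L$ and $p_\alpha<v$ on $\partial B_\alpha$ for every $\alpha$. The second condition makes $v$ continuous. The function $v_0$ is admissible, and so is the maximum of two admissible functions. Let $V$ be the supremum of all admissible functions. It is lower semicontinuous, and

$$0\le u-V\le4(c+4-u). \tag{3.1}$$

Suppose that $V(x)<u(x)$ and that a $C^2$ function $\varphi$ touches $V$ from below at $x$. We claim that

$$\lambda_q(\nabla^2\varphi(x))\le0. \tag{3.2}$$

By (3.1), $x$ is interior to $L$. If (3.2) fails, let $p$ be the second-order Taylor polynomial of $\varphi$ at $x$ minus a small positive multiple of $|\cdot-x|^2$. For a small ball $B$ centred at $x$, the pair $(B,p)$ is a patch with $p<u$ on $B$ and $p<V$ on $\partial B$. By compactness, there are an admissible $v$ and $\eta>0$ with $p+\eta<v$ on $\partial B$ and $p+\eta\le u$ on $B$. Adding the patch $(B,p+\eta)$ to $v$ gives an admissible function exceeding $V$ at $x$. This contradiction proves (3.2).

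We next show that $V=u$. Suppose that $\gamma:=\max_L(u-V)>0$, and take $\varepsilon>0$ with $\varepsilon|x|^2<\gamma/2$ on $L$. Let $(x_\nu,y_\nu)$ maximize

$$u(x)+\varepsilon|x|^2-V(y)-\nu|x-y|^2$$

on $L\times L$. Then $u(x_\nu)-V(y_\nu)>\gamma/2$, and $x_\nu-y_\nu\to0$ as $\nu\to\infty$. For large $\nu$ we therefore have $u(y_\nu)-V(y_\nu)>\gamma/4$, and by (3.1) both points are interior to $L$.

Fix such a $\nu$. The theorem on sums [7, Theorem 3.2] gives symmetric matrices $A\le A'$ with the following properties. The matrix $A$ is a limit of Hessians of functions touching $u+\varepsilon|\cdot|^2$ from above. The matrix $A'$ is a limit of Hessians of functions touching $V$ from below at points $y\to y_\nu$ with $V(y)\to V(y_\nu)$. The hypothesis gives $\lambda_q(A)\ge2\varepsilon$, while (3.2) gives $\lambda_q(A')\le0$. This is impossible.

Hence $V=u$. By compactness, some admissible $v$ satisfies $|v-u|<1$ on $L$.

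*Step 2: counting eigenvalues.* Add small constants to the polynomials $p_\alpha$ defining this $v$. The inequality $|v-u|<1$ persists, and so do the inequalities $p_\alpha<v$ on $\partial B_\alpha$. The compact set $N=\{x\in L\mid v(x)\le c+1\}$ satisfies

$$\{u\le c\}\subseteq N\subseteq\{u<c+2\}.$$

In particular, $N$ is interior to $L$ and $v_0<c+1$ on $N$. Near a point $x\in N$, the set $N$ is thus given by the inequalities $p_\alpha\le c+1$ with $x\in\operatorname{int}B_\alpha$. By Sard's theorem, we can choose the constants so that the active gradients are always linearly independent.

Apply Lemma 3.3 with $h(x)=|x|^2$. Consider a KT point with $r$ active constraints, and let $\sigma$ be the dimension of its cell. Clearly $\sigma\le n-r$. Each $\nabla^2p_\alpha$ is positive semidefinite on a subspace of codimension $q-1$. The Hessian of the Lagrangian is positive definite on the intersection of these $r$ subspaces, so $\sigma\le r(q-1)$. Therefore

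$$q\sigma=(q-1)\sigma+\sigma\le(q-1)(n-r)+r(q-1)=(q-1)n .$$

Thus $H_i(N)=0$ for $i>n-n/q$, and the given cycle bounds. □

We shall use two results from [19, Chap. 6]. The Vietoris-Begle theorem says that a continuous surjection of compact metric spaces induces isomorphisms on $\check H^i$ for $i\le j$, provided that these groups vanish for all its fibres. The duality theorem says that $H^j_c(Z)\cong H_{n-j}(U,U\setminus Z)$ for a relatively closed subset $Z$ of an open set $U\subseteq\mathbf R^n$. Here $H_c^j$ is Čech cohomology with compact supports.

**Proposition 3.1** *Let a nonempty compact set $K\subset\mathbf R^n$ have property $(C_k)$, $k\ge1$. Then $\check H^j(K)=0$ for every $j\ge0$ with $j(n-k)<k$.*

*Proof* We use induction on $n$. If $n\le k$, then $K$ has property $(C_n)$, and Lemma 3.2(a) shows that $K$ is convex. If $K$ lies in a hyperplane, the induction hypothesis applies. So assume that $q:=n-k\ge1$ and $U:=\operatorname{int\,conv}K\ne\emptyset$. Note that $j<k$, hence $j\le n-2$.

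*Step 1: the boundary part.* Put $K_0=K\setminus U$ and

$$\Gamma=\{(x,a)\mid x\in K,\ |a|=1,\ a\cdot x=\max_{z\in K}a\cdot z\}.$$

The compact set $\Gamma$ projects onto $K_0$. The fibres are intersections of the unit sphere with nonzero pointed closed convex cones, so they are contractible. The set $\Gamma$ also projects onto the unit sphere. By Lemma 3.2(b) and induction, the fibres of this second projection have $\check H^i=0$ for $i\le j$. Since $j\le n-2$, two applications of the Vietoris-Begle theorem give $\check H^j(K_0)=0$.

*Step 2: the interior part.* Put $\Omega=U\setminus K$. We prove that $H_{n-j-1}(\Omega)=0$. We may assume that $\Omega\neq\emptyset$. The inequality $jq<k$ is equivalent to $n-j-1>n-n/q$. It is therefore enough to check the hypothesis of Lemma 3.4 for

$$u=-\log\delta,\qquad\delta(x)=\operatorname{dist}(x,\mathbf R^n\setminus\Omega).$$

The sublevel sets of $u$ are compact, since $\Omega$ is bounded.

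Suppose that the eigenvalue condition fails at $x$. Then there are a vector $a$ and a $q$-dimensional subspace $E$ such that $u(x+e)<u(x)+a\cdot e$ for small nonzero $e\in E$. For these $e$,

$$\delta(x+e)>(1-a\cdot e)\,\delta(x). \tag{3.3}$$

Let $w$ be a point of $\mathbf R^n\setminus\Omega$ nearest to $x$. Put $v=w-x$ and $\Lambda e=e-(a\cdot e)v$. Then

$$w+\Lambda e-(x+e)=(1-a\cdot e)v .$$

By (3.3), $w+\Lambda e\in\Omega$ for small nonzero $e\in E$. Consequently $\Lambda$ is injective on $E$. Moreover, $w$ is the midpoint of the points $w\pm\Lambda e\in U$, so $w\in U$ and hence $w\in K$.

As $w$ is interior to $\operatorname{conv}K$, there is $y\in K$ such that $d=y-w$ satisfies $v\cdot d<0$. For all small $e\in E$ and all small $s>0$,

$$|(1-a\cdot e)v+sd|<(1-a\cdot e)|v|\le\delta(x+e).$$

Thus $w+\Lambda e+sd\in\Omega$ for all small nonzero $(e,s)\in E\times\mathbf R_+$. It follows that $d\notin\Lambda E$, and that $w$ is isolated in $K\cap(w+\Lambda E+\mathbf R_+d)$. This set also contains $y$, contrary to Lemma 3.2(a).

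*Step 3.* Since $U$ is convex and $n-j-1\ge1$, duality gives

$$H_c^j(K\cap U)\cong H_{n-j}(U,\Omega)\cong H_{n-j-1}(\Omega)=0 .$$

The exact sequence $H_c^j(K\cap U)\to\check H^j(K)\to\check H^j(K_0)$ completes the proof. □

**Theorem 3.3** *Let the data be continuous, let $S$ be convex, and let all $S_t$ be compact. If (P) is $k$-stable, $k\ge1$, then $\check H^j(S_t)=0$ for every nonempty $S_t$, in particular for $M$, whenever*

$$k>\frac{j}{j+1}\,n .$$

*Proof* The inequality is equivalent to $j(n-k)<k$. Apply Lemma 3.1 and Proposition 3.1. □

Example 2.1 shows that the convexity of $S$ cannot be omitted. The last example shows that the bound is exact in every degree.

**Example 3.2** Let $j\le n-1$ and $1\le k\le jn/(j+1)$. Put $q=n-k$ and $r=j+1$, so that $r\le n\le rq$. Split the coordinates into $r$ blocks, $x=(x^1,\dots,x^r)$, of sizes $1\le n_i\le q$. Define

$$f(x)=\begin{cases}\min\Big(1-|x|^2,\ \dfrac{|x^1|^2}{1+|x|^2},\dots,\dfrac{|x^r|^2}{1+|x|^2}\Big),&|x|\le1,\\[2mm] |x|^2-1,&|x|\ge1 .\end{cases}$$

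This function is locally Lipschitz and has compact sublevel sets. The set $M$ consists of the unit sphere and those points of the unit ball at which some block vanishes. The part of $\mathbf R^n\setminus M$ inside the ball is homotopy equivalent to a product of spheres of dimensions $n_i-1$. It has nonzero reduced homology in degree $n-r=n-j-1$. By Alexander duality, $\check H^j(M)\ne0$.

We check that the unconstrained problem is $k$-stable. Let $Q$ be defined by at most $k$ cuts. It is invariant under translations by some subspace $E$ of dimension $q$. Let $x$ be a local minimizer on $Q$ with $c:=f(x)>0$. If $|x|>1$, then $x$ is global, because $f$ coincides near $x$ with its convex minorant $\max(|\cdot|^2-1,0)$.

Suppose that $|x|<1$. Then $x$ is a local minimizer on $x+E$ of any function attaining the minimum in the definition of $f(x)$. This function cannot be the strictly concave $1-|\cdot|^2$. Hence, for some $i$, the quadratic function

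$$G(z)=(1-c)|z^i|^2-c|z'|^2-c$$

vanishes at $x$ and has a local minimum there on $x+E$. Here $z'$ collects the blocks other than $z^i$.

Since $x^i\ne0$ and $\dim E\ge n_i$, there is a nonzero $e\in E$ with $e^i=\tau x^i$ for some $\tau\in\mathbf R$. The equations $G(x)=0$ and $\nabla G(x)\cdot e=0$ give $\tau(1+|x'|^2)=x'\cdot e'$. In particular $e'\ne0$, and

$$\tfrac12G''(x;e)=c\left(\frac{(x'\cdot e')^2}{1+|x'|^2}-|e'|^2\right)<0 .$$

This contradicts local minimality. Therefore every local minimizer on $Q$ is global.

## References

1. Andreotti, A., Frankel, T.: The Lefschetz theorem on hyperplane sections. Ann. Math. **69**, 713–717 (1959)
2. Banchoff, T.F.: The two-piece property and tight $n$-manifolds-with-boundary in $E^n$. Trans. Am. Math. Soc. **161**, 259–267 (1971)
3. Bony, J.-M.: Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés. Ann. Inst. Fourier **19**, 277–304 (1969)
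4. Borwein, J.M., O'Brien, R.: Tangent cones and convexity. Can. Math. Bull. **19**, 257–261 (1976)
5. Brezis, H.: On a characterization of flow-invariant sets. Commun. Pure Appl. Math. **23**, 261–263 (1970)
6. Bungart, L.: Piecewise smooth approximations to $q$-plurisubharmonic functions. Pac. J. Math. **142**, 227–244 (1990)
7. Crandall, M.G., Ishii, H., Lions, P.-L.: User's guide to viscosity solutions of second order partial differential equations. Bull. Am. Math. Soc. **27**, 1–67 (1992)
8. Crouzeix, J.-P., Ferland, J.A.: Criteria for quasi-convexity and pseudo-convexity: relationships and comparisons. Math. Program. **23**, 193–205 (1982)
9. Diederich, K., Fornæss, J.E.: Smoothing $q$-convex functions and vanishing theorems. Invent. Math. **82**, 291–305 (1985)
10. Edelsbrunner, H., Seidel, R.: Voronoi diagrams and arrangements. Discrete Comput. Geom. **1**, 25–44 (1986)
11. Guignard, M.: Generalized Kuhn-Tucker conditions for mathematical programming problems in a Banach space. SIAM J. Control **7**, 232–241 (1969)
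12. Ivanov, V.I.: On a theorem due to Crouzeix and Ferland. J. Glob. Optim. **46**, 31–47 (2010)
13. Jongen, H.Th., Jonker, P., Twilt, F.: Nonlinear Optimization in Finite Dimensions. Kluwer, Dordrecht (2000)
14. Lasserre, J.B.: On representations of the feasible set in convex optimization. Optim. Lett. **4**, 1–5 (2010)
15. Martin, D.H.: The essence of invexity. J. Optim. Theory Appl. **47**, 65–76 (1985)
16. Martos, B.: The direct power of adjacent vertex programming methods. Manag. Sci. **12**, 241–252 (1965)
17. Matsumoto, K.: On the cohomological completeness of $q$-complete domains with corners. Nagoya Math. J. **168**, 105–112 (2002)
18. Pawlaschyk, T.: On rigid $q$-plurisubharmonic functions and $q$-pseudoconvex tube domains in $\mathbb C^n$. arXiv:2510.05009 (2025)
19. Spanier, E.H.: Algebraic Topology. McGraw-Hill, New York (1966)
20. Thoma, V., Shen, Z., He, N.: On the connectedness of sublevel sets in invex optimization. arXiv:2604.12045 (2026)
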